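\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[utf8]{inputenc}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Sph{{\mathbb S}^{d-1}}
\def\W{{\mathscr W}}
\def\V{{\mathscr V}}
\def\Nul{{\mathscr N}}
\def\D{{\mathscr D}}
\def\K{{\mathsf K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{The heat equation under linear constraints imposed at all times:\\
hidden conservation laws and null controllability}
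\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the heat equation in a smooth bounded domain of $\R^d$, $d\geq2$, with controls compactly supported in an open set $\omega$. We require the integrals of the temperature over subdomains $\Theta_1,\dots,\Theta_m$, located away from $\omega$, to vanish at every time. This is a linear projection constraint of infinite rank. We determine exactly which $L^2$ initial data can be driven to zero under this constraint. There are two obstructions, and neither depends on the time horizon. First, the \emph{wave} issued from the same datum must have zero integral over $\Theta_j$ until slightly after the time $\dist(\Theta_j,\omega)$. Second, the datum must be orthogonal to the solutions of Schiffer's overdetermined problem in each $\Theta_j$. The second obstruction is absent if and only if each $\Theta_j$ has the Pompeiu property, and this is equivalent to the unique continuation property introduced by Ervedoza.

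We assume that the $\Theta_j$ have disjoint closures and smooth connected boundaries, and that the nearly shortest segments joining them to $\omega$ stay in the domain, as they do in a convex domain. If $m\geq2$, no two of their distance functions may differ by a constant on an open subset of $\omega$. If $d\geq3$, we add a shape condition, satisfied for instance by convex bodies with positive curvature.
\end{abstract}

\section{Introduction}

This article is concerned with the controllability of the heat equation
\begin{equation}\label{Heat}
\partial_t y-\Delta y=u\ \hbox{ in }(0,T)\times\Omega,\qquad
y=0\ \hbox{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0,
\end{equation}
when some mean values of the temperature are not allowed to move while the control acts. Here $\Omega$ is a bounded connected open subset of $\R^d$, $d\geq2$, with $C^\infty$ boundary, and $\omega\subset\Omega$ is a non-empty open set. A control $u\in L^2((0,T)\times\Omega)$ is called \emph{admissible} if it vanishes outside $(0,T)\times K$ for some compact set $K\subset\omega$. The constraint is
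\begin{equation}\label{Constraint}
\int_{\Theta_j}y(t,x)\,dx=0\qquad\hbox{for all }t\in[0,T]\hbox{ and }j\in\{1,\dots,m\}.
\end{equation}
We set $\ell_j=\dist(\Theta_j,\omega)$, all distances being Euclidean, and we use the following hypotheses.
\begin{itemize}
\item[(H1)] Each $\Theta_j$ is a bounded open set with connected $C^\infty$ boundary. The sets $\overline{\Theta_j}$ are pairwise disjoint and contained in $\Omega\setminus\overline\omega$.
\item[(H2)] There is $\varepsilon_0>0$ such that, if $\xi\in\omega$ and $\dist(\xi,\Theta_j)<\ell_j+\varepsilon_0$, then every shortest segment from $\xi$ to $\overline{\Theta_j}$ lies in $\Omega$.
\item[(H3)] For $i\neq j$, the function $\dist(\cdot,\Theta_i)-\dist(\cdot,\Theta_j)$ is constant on no non-empty open subset of $\omega$.
\item[(H4)] If $d\geq3$, each $\Theta_j$ either is convex with positive Gauss curvature, or has a boundary point of non-zero Gauss curvature whose normal line is normal to $\partial\Theta_j$ at no other point.
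\end{itemize}
Hypothesis (H2) holds if $\Omega$ is convex. Hypothesis (H3) is empty if $m=1$. It also holds if the $\Theta_j$ are convex with analytic boundaries, since the function in (H3) is then analytic and changes sign in the connected set $\R^d\setminus\overline{\Theta_i\cup\Theta_j}$. Thus, for one smooth Jordan domain $\Theta$ in a convex planar domain $\Omega$, only (H1) is needed.

We write $H=L^2(\Omega)$, $\pair fg=\int_\Omega fg$ (a bilinear pairing, also for complex functions), $A=-\Delta$ with domain $\D(A)=H^2\cap H^1_0(\Omega)$, and $w_j=1_{\Theta_j}$. We ask two questions.
\smallskip

\noindent{\bf Keeping the constraint:} For which $y_0\in H$ is there an admissible control such that \eqref{Constraint} holds?
\smallskip

\noindent{\bf Null controllability under the constraint:} For which $y_0\in H$ can one also achieve $y(T)=0$?
\smallskip

Condition \eqref{Constraint} says that the orthogonal projection of $y$ on $\W=L^2(0,T;\operatorname{Span}\{w_1,\dots,w_m\})$ vanishes. Projection constraints were studied in an abstract setting by Ervedoza \cite{Erv}, who isolated the relevant unique continuation property. For our space $\W$ it reads:
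\begin{equation}\label{UC}\tag{UC}
\hbox{if }z\in C^0([0,T];H),\quad z'-Az=w\in\W\quad\hbox{and}\quad z=0\hbox{ in }(0,T)\times\omega,\quad\hbox{then }z=0\hbox{ and }w=0.
\end{equation}
Under \eqref{UC}, the constraint can be met up to an arbitrarily small error, from any initial datum \cite[Theorem 2.4]{Erv}. The results of \cite{Erv} on exact constraints require either that $\W$ be of finite dimension, or an observability inequality that gives controllability from every datum. Neither is available here. As we shall see, the exact constraint creates infinitely many conservation laws, and the problem is to find all of them.

The first family comes from the wave equation. Let
\begin{equation}\label{Def-V}
\V=\big\{y_0\in H:\ \exists\,\varepsilon>0,\ \ \pair{\cos(s\sqrt A)y_0}{w_j}=0\ \hbox{ for }|s|\leq\ell_j+\varepsilon\hbox{ and all }j\big\}.
\end{equation}
For example, let $d=3$ and $\ell_j<\dist(\Theta_j,\partial\Omega)$. By Kirchhoff's formula, the $j$-th condition says that $h\mapsto\int_{\Theta_j+h}y_0$ has zero mean on each sphere $|h|=s\leq\ell_j+\varepsilon$.

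\begin{theorem}[Keeping the constraint]\label{Thm-Keep}
Assume (H1)--(H3), and let $T>0$ and $y_0\in H$. There is an admissible control for which the solution of \eqref{Heat} satisfies \eqref{Constraint} if and only if $y_0\in\V$.
\end{theorem}

The second family comes from Schiffer's problem. For $\Theta$ as in (H1), let $S(\Theta)$ be the set of numbers $\mu$ for which
\begin{equation}\label{Schiffer}
-\Delta z-\mu z=1\ \hbox{ in }\Theta,\qquad z=\partial_nz=0\ \hbox{ on }\partial\Theta
\end{equation}
has a solution $z\in H^2(\Theta)$. Integrating the equation shows that $\mu\neq0$. Then $z+1/\mu$ is a Neumann eigenfunction, so $S(\Theta)$ is a discrete subset of $(0,\infty)$. Extended by zero, $z$ is the only compactly supported solution of $-\Delta z-\mu z=1_\Theta$. We denote it by $z_\mu$, or by $z_{j,\mu}$ when $\Theta=\Theta_j$.

Recall that $\Theta$ has the \emph{Pompeiu property} if $0$ is the only continuous function on $\R^d$ with zero integral over every congruent copy of $\Theta$. This is equivalent to $S(\Theta)=\emptyset$, see \cite{BST,Wil}. Let
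\begin{equation}\label{Def-N}
\Nul=\big\{y_0\in\V:\ \pair{y_0}{z_{j,\mu}}=0\ \hbox{ for all }j\hbox{ and all }\mu\in S(\Theta_j)\big\}.
\end{equation}
Our main result states that there are no other obstructions.

\begin{theorem}[Null controllability under the constraint]\label{Thm-Null}
Assume (H1)--(H4), and let $T>0$ and $y_0\in H$. There is an admissible control for which the solution of \eqref{Heat} satisfies \eqref{Constraint} and $y(T)=0$ if and only if $y_0\in\Nul$.

In that case, the states $y(T)$ that can be reached under \eqref{Constraint} with admissible controls form a dense subspace of $\Nul$.
\end{theorem}

The last theorem explains what \eqref{UC} measures.

\begin{theorem}[The role of unique continuation]\label{Thm-UC}
Assume (H1) and (H4). Then $\dim(\V/\Nul)=\sum_j\operatorname{card}S(\Theta_j)$, and this number is finite if and only if no $\Theta_j$ is a ball. For every $T>0$, the following statements are equivalent:
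\begin{itemize}
\item[(a)] each $\Theta_j$ has the Pompeiu property;
\item[(b)] $\Nul=\V$;
\item[(c)] \eqref{UC} holds.
\end{itemize}
\end{theorem}

Let us comment on these statements. Although heat propagates at infinite speed, the answer is governed by the travel times $\ell_j$ of waves, and it does not depend on $T$. The datum is only assumed to be in $L^2$. The $m$ constraints give separate conditions, even when one of the sets lies between $\omega$ and another one. By linearity, one can follow the mean values of a given trajectory $\bar y$ and reach $\bar y(T)$ exactly when $y_0-\bar y(0)\in\Nul$. Finally, under (H1)--(H4), \eqref{UC} does not decide which data are controllable. It decides whether every datum that can keep the constraint can also be brought to rest.

Null controllability of \eqref{Heat} without constraints is due to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}. Finitely many scalar constraints on the trajectory are treated in \cite{MN,Erv}; see also \cite{Oli} for a recent compactness--uniqueness method for null controllability. Prescribing an output at all times is the tracking problem, for which we refer to \cite{LMR,BZ,DL,ABM}. The exact results of these works concern one space dimension, and describe the outputs that can be followed.

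In finite dimension, $\V$ and $\Nul$ correspond to the largest controlled invariant subspace and the largest controllability subspace in the kernel of the output map \cite{Won}, and \eqref{UC} is strong observability \cite{Hau}. The extension of this theory to infinite dimension is known to be delicate \cite{Zw,MR}; see \cite{RS} for a heat equation with collocated input and output. We are not aware of an earlier determination of these spaces for a multidimensional parabolic equation whose outputs are located away from the control.

Several ideas below come from elsewhere. The necessity of \eqref{Def-V} is a variant of the balance law of Magnanini and Sakaguchi \cite{MS} for stationary zeros of caloric functions; the converse is what Theorem \ref{Thm-Keep} adds. Problem \eqref{Schiffer} is the case $w_\mu=1_\Theta$ of the stationary problem in \cite[Section 5.3]{Erv}, which was our starting point. That only balls can have infinitely many Schiffer eigenvalues is due to Berenstein \cite{Ber} and to Berenstein and Yang \cite{BY}. We need a quantitative form of this fact, and we prove it by stationary phase, in the spirit of their work. Resolvent bounds are derived from finite speed of propagation as in \cite{CGT}. B\'ezout identities between entire functions are a known tool for one-dimensional control systems \cite{WM}, and we obtain ours by H\"ormander's method \cite{Hor67}.
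\medskip

{\bf Outline.} Section \ref{Sec-Laws} derives the conservation laws. In Section \ref{Sec-Keep} we prove Theorem \ref{Thm-Keep}, by constructing a constrained trajectory which is analytic for $t>0$. In Section \ref{Sec-Null} we cut this trajectory off without violating the constraint, and prove Theorems \ref{Thm-Null} and \ref{Thm-UC}. Section \ref{Sec-Ex} contains examples, including constraints at points, and Section \ref{Sec-Further} contains further comments.

\section{The conservation laws}\label{Sec-Laws}

We shall use the finite speed of propagation of the wave equation with Dirichlet conditions:
\begin{equation}\label{Speed}
\supp\big(\cos(s\sqrt A)f\big)\subset\{x:\ \dist(x,\supp f)\leq|s|\}\qquad(f\in H,\ s\in\R).
\end{equation}

\begin{lemma}\label{Lem-Laws}
Assume (H1). Let $y$ solve \eqref{Heat} with an admissible control and satisfy \eqref{Constraint}. Then, for all $t\in[0,T]$, we have $y(t)\in\V$ and
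\begin{equation}\label{Modes}
\pair{y(t)}{z_{j,\mu}}=e^{-\mu t}\pair{y_0}{z_{j,\mu}}\qquad\hbox{for all }j\hbox{ and all }\mu\in S(\Theta_j).
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be supported in the compact set $K\subset\omega$, and let $D=\dist(K,\Theta_j)$. Since $\omega$ is open and $\ell_j>0$, we have $D>\ell_j$. The function $\psi(t,s)=\pair{y(t)}{\cos(s\sqrt A)w_j}$ is continuous on $[0,T]\times\R$ and even in $s$, and $\psi(t,0)=0$.

For $\varphi\in C_c^\infty(-D,D)$, set $W_\varphi=\int\varphi(s)\cos(s\sqrt A)w_j\,ds$. Then $W_\varphi\in\D(A)$, $AW_\varphi=-W_{\varphi''}$, and $W_\varphi=0$ on $K$ by \eqref{Speed}. Testing \eqref{Heat} against $W_\varphi$ gives
$$
\partial_t\psi=\partial_s^2\psi\qquad\hbox{in }(0,T)\times(-D,D).
$$
Hence $\psi$ is smooth there and analytic in $s$. At $s=0$, its odd derivatives in $s$ vanish by parity, and $\partial_s^{2k}\psi=\partial_t^k\psi=0$. So $\psi=0$ on $[0,T]\times[-D,D]$, and $y(t)\in\V$.

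Next, $z_{j,\mu}\in\D(A)$ vanishes on $\omega$, and $(A-\mu)z_{j,\mu}=w_j$. Thus $\frac d{dt}\pair y{z_{j,\mu}}=-\mu\pair y{z_{j,\mu}}-\pair y{w_j}$, which gives \eqref{Modes}.
\end{proof}

This proves the ``only if'' parts of Theorems \ref{Thm-Keep} and \ref{Thm-Null}. It also shows that a constrained trajectory starting in $\Nul$ stays in $\Nul$.

\section{Keeping the constraint: Proof of Theorem \ref{Thm-Keep}}\label{Sec-Keep}

\subsection{Main steps}

We prove the following more precise statement.

\begin{proposition}\label{Prop-Keep}
Assume (H1)--(H3) and let $y_0\in\V$. There is a control $u\in C^\infty([0,\infty);H)$, supported in a fixed compact subset of $\omega$, such that \eqref{Constraint} holds for all $t\geq0$ and $y:(0,\infty)\to H$ is real analytic.
\end{proposition}

The Laplace transform in time is denoted by $\hat f(\lambda)=\int e^{-\lambda t}f(t)\,dt$, and we write $\lambda=\kappa^2$. In this section $\kappa$ belongs to the sector
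$$
\Sigma=\{\kappa:\ |\kappa|\geq1,\ |\arg\kappa|\leq3\pi/8\},
$$
in which $\Re\kappa$ is comparable to $|\kappa|$. We have
\begin{equation}\label{Resolvent}
R_\kappa:=(\kappa^2+A)^{-1}=\frac1\kappa\int_0^\infty e^{-\kappa s}\cos(s\sqrt A)\,ds .
\end{equation}
By \eqref{Speed}, it follows that
\begin{equation}\label{Upper}
|\pair{R_\kappa f}g|\leq Ce^{-\dist(\supp f,\,\supp g)\Re\kappa}\norm f_H\norm g_H .
\end{equation}
The next lemma, proved in Section \ref{Sub-Lower}, shows that this rate is attained.

\begin{lemma}\label{Lem-Lower}
Let $\Theta$ be as in (H1), and let $\xi_0\in\Omega\setminus\overline\Theta$. Assume that a shortest segment from $\xi_0$ to $\overline\Theta$ lies in $\Omega$, and let $\xi$ be an interior point of this segment. Let $\mathcal B$ be a ball centered at $\xi$ with $\overline{\mathcal B}\subset\Omega\setminus\overline\Theta$, and set $D=\dist(\mathcal B,\Theta)$. Then there is $c>0$ such that
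$$
\pair{R_\kappa1_{\mathcal B}}{1_\Theta}=c\,\kappa^{-(d+5)/2}e^{-D\kappa}(1+o(1))\qquad\hbox{as }\kappa\to\infty\hbox{ in }\Sigma.
$$
\end{lemma}

\begin{proof}[Proof of Proposition \ref{Prop-Keep}]
Choose $\varepsilon\in(0,\varepsilon_0)$ such that the conditions in \eqref{Def-V} hold for $|s|\leq\ell_j+2\varepsilon$. By \eqref{Resolvent}, the functions $F_j(\kappa)=\pair{R_\kappa y_0}{w_j}$ satisfy
\begin{equation}\label{Bound-F}
|F_j(\kappa)|\leq Ce^{-(\ell_j+2\varepsilon)\Re\kappa}.
\end{equation}

\emph{Choice of the actuators.} For $(\xi_1,\dots,\xi_m)\in\omega^m$ and a permutation $\pi$, let $\sigma_\pi=\sum_j\dist(\xi_{\pi(j)},\Theta_j)$. If $\pi\neq\pi'$, the closed set $\{\sigma_\pi=\sigma_{\pi'}\}$ has empty interior in $\omega^m$. This follows from (H3), by varying a single point $\xi_k$ with $\pi^{-1}(k)\neq\pi'^{-1}(k)$. We can therefore choose the points so that the $\sigma_\pi$ are pairwise distinct and the smallest one is less than $\sum_j\ell_j+\varepsilon$. After renumbering the points,
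\begin{equation}\label{Perm}
\sigma_{\rm id}<\sum_j\ell_j+\varepsilon,\qquad\sigma_{\rm id}<\sigma_\pi\quad\hbox{for }\pi\neq{\rm id}.
\end{equation}
In particular $\dist(\xi_j,\Theta_j)<\ell_j+\varepsilon$, so (H2) applies to $\xi_j$. We move each $\xi_j$ slightly along a shortest segment towards $\Theta_j$, so that it stays in $\omega$ and \eqref{Perm} still holds. Let $\mathcal B_k\Subset\omega$ be balls centered at the $\xi_k$, all with the same radius.

\emph{Inversion of the transfer matrix.} Let $M_{jk}(\kappa)=\pair{R_\kappa1_{\mathcal B_k}}{w_j}$. Lemma \ref{Lem-Lower} applies to the diagonal entries, and \eqref{Upper} to all entries. By \eqref{Perm}, the diagonal term dominates the expansion of the determinant. Hence, for large $\kappa\in\Sigma$,
$$
|\det M(\kappa)|\geq c\,|\kappa|^{-m(d+5)/2}e^{-(\sum_i\ell_i+\varepsilon)\Re\kappa}.
$$
Every entry in the $i$-th row is $O(e^{-\ell_i\Re\kappa})$. Cramer's rule thus gives
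$$
|(M^{-1})_{kj}|\leq C|\kappa|^{m(d+5)/2}e^{(\ell_j+\varepsilon)\Re\kappa}.
$$
Together with \eqref{Bound-F}, this shows that $v=-M^{-1}F$ is $O(e^{-c|\kappa|})$.

\emph{The control.} If $\sigma>0$ is large, $v$ is a holomorphic function of $\lambda=\kappa^2$ near the sector $|\arg(\lambda-\sigma)|\leq2\pi/3$. Set
$$
u(t)=\sum_k\Big(\frac1{2i\pi}\int_{\Re\lambda=\sigma}e^{\lambda t}v_k\,d\lambda\Big)1_{\mathcal B_k}.
$$
This function is real and smooth, vanishes for $t\leq0$, is $O(e^{\sigma t})$, and has Laplace transform $\sum_kv_k1_{\mathcal B_k}$. The corresponding solution of \eqref{Heat} satisfies $\hat y=R_\kappa(y_0+\hat u)$ for $\Re\lambda>\sigma$. So $\pair{\hat y}{w_j}=F_j+(Mv)_j=0$, which gives \eqref{Constraint} for all $t\geq0$.

Finally, $\hat y$ extends holomorphically to the sector above, where it is $O(|\lambda|^{-1})$. The inverse Laplace integral can thus be taken over the boundary of this sector, and $y$ is analytic for $t>0$.
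\end{proof}

\subsection{Proof of Lemma \ref{Lem-Lower}}\label{Sub-Lower}

Let $\eta$ be the radius of $\mathcal B$, and let $\rho_0=\dist(\xi_0,\Theta)>D+\eta$. The open ball $B(\xi_0,\rho_0)$ does not meet $\Theta$. Hence $\xi$ has a unique nearest point in $\overline\Theta$, and there is a unique shortest segment $I$ from $\overline{\mathcal B}$ to $\overline\Theta$. It lies in $\Omega$.

The decaying fundamental solution of $\kappa^2-\Delta$ in $\R^d$ satisfies
$$
\Phi_\kappa(x)=c_d\,\kappa^{(d-3)/2}|x|^{-(d-1)/2}e^{-\kappa|x|}\big(1+O(|\kappa|^{-1})\big),\qquad
|\nabla\Phi_\kappa(x)|\leq C|\kappa|^de^{-|x|\Re\kappa},
$$
with $c_d>0$, uniformly for $\kappa\in\Sigma$ and $x$ in a compact subset of $\R^d\setminus\{0\}$. Set $z^0=\Phi_\kappa*1_{\mathcal B}$.

\emph{The boundary is negligible.} Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\overline\Theta\cup\overline{\mathcal B}\cup I$. Then $R_\kappa1_{\mathcal B}=\chi z^0+R_\kappa[\Delta,\chi]z^0$. By the uniqueness of $I$, there is $\delta>0$ such that $\dist(x,\mathcal B)+\dist(x,\Theta)\geq D+3\delta$ on $\supp\nabla\chi$. Split $\supp\nabla\chi$ into finitely many pieces of diameter less than $\delta$, and apply \eqref{Upper} on each of them. We obtain
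$$
\pair{R_\kappa1_{\mathcal B}}{1_\Theta}=\int_\Theta z^0+O\big(|\kappa|^de^{-(D+\delta)\Re\kappa}\big).
$$

\emph{The free term.} Choose coordinates in which $I$ joins $0$ to $(0,D)\in\R^{d-1}\times\R$. Near the ends of $I$, the points of $\Theta$ and of $\mathcal B$ can be written
$$
x=(x',-h_1(x')-t_1),\qquad\zeta=(\zeta',D+h_2(\zeta')+t_2),\qquad t_1,t_2>0,
$$
where $h_1$ and $h_2$ vanish to second order at $0$. The exterior ball gives $h_1''(0)\geq-\rho_0^{-1}$, and $h_2''(0)=\eta^{-1}$. Therefore
$$
|x-\zeta|-D=t_1+t_2+q(x',\zeta')+o(t_1+t_2+|x'|^2+|\zeta'|^2),
$$
where $2q=h_1''(0)x'\cdot x'+|\zeta'|^2/\eta+|x'-\zeta'|^2/D$. Since
$$
\frac{|\zeta'|^2}{\eta}+\frac{|x'-\zeta'|^2}{D}\geq\frac{|x'|^2}{D+\eta}\qquad\hbox{and}\qquad D+\eta<\rho_0,
$$
the form $q$ is positive definite on $\R^{2d-2}$. By scaling,
$$
V(t):=\iint_{\Theta\times\mathcal B}1_{\{|x-\zeta|\leq D+t\}}\,|x-\zeta|^{-(d-1)/2}\,dx\,d\zeta\sim c\,t^{d+1}\qquad(t\to0^+),
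$$
with $c>0$. Consequently
$$
\int_0^\infty e^{-\kappa t}dV(t)=\kappa\int_0^\infty e^{-\kappa t}V(t)\,dt\sim c\,(d+1)!\,\kappa^{-d-1}\qquad\hbox{in }\Sigma.
$$
The term $O(|\kappa|^{-1})$ in $\Phi_\kappa$ contributes $O(|\kappa|^{-1}\int e^{-t\Re\kappa}dV)$, which is of lower order. Multiplying by $c_d\,\kappa^{(d-3)/2}e^{-D\kappa}$ proves the lemma.\qed

\section{Null controllability: Proofs of Theorems \ref{Thm-Null} and \ref{Thm-UC}}\label{Sec-Null}

\subsection{Strategy}

The lemmas and the proposition of this section use only (H1) and (H4). We fix a ball $\omega_0\Subset\omega$, set $U=L^2(\omega_0)$, and let $B:U\to H$ be the extension by zero. All spaces are complexified. The parameter $\lambda=\kappa^2$ now ranges over $\C$, and $\Lambda=1+|\lambda|$.

A \emph{Gevrey test function} is a compactly supported function $f$ on $\R$ such that $\sup\|f^{(k)}\|\leq C^{k+1}k!^{4/3}$ for all $k$. Cut-off functions with such derivatives exist because $4/3>1$. If $f$ is supported in a compact interval $J$, repeated integration by parts gives
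\begin{equation}\label{Gevrey}
\|\hat f(\lambda)\|\leq C\exp\big(h_J(\lambda)-c\Lambda^{3/4}\big),\qquad h_J(\lambda)=\max_{t\in J}(-t\Re\lambda).
\end{equation}

The key step is to absorb a source term within an arbitrarily short extra time, while prescribing the outputs.

\begin{proposition}\label{Prop-Compact}
Let $f:\R\to H$ and $r:\R\to\C^m$ be Gevrey test functions supported in a compact interval $J$, such that
\begin{equation}\label{Compat}
\hat r_j(-\mu)=\pair{\hat f(-\mu)}{z_{j,\mu}}\qquad\hbox{for all }j\hbox{ and all }\mu\in S(\Theta_j).
\end{equation}
Then for every $\delta>0$ there is $(y,u)\in C^\infty(\R;\D(A)\times U)$, supported in $J+[-\delta,\delta]$, such that
$$
y'+Ay=Bu+f,\qquad\pair y{w_j}=r_j\quad(1\leq j\leq m).
$$
\end{proposition}

The proof rests on three lemmas. The first one factors the Schiffer eigenvalues out of each output.

\begin{lemma}\label{Lem-Factor}
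Let $\Theta$ be as in (H1) and (H4). Then $S(\Theta)$ is finite if and only if $\Theta$ is not a ball. There is an entire function $P$, real on $\R$, whose zeros are simple and form the uniformly separated set $-S(\Theta)$, and such that
\begin{equation}\label{Lower-P}
|P(\lambda)|\geq c\,\Lambda^{-C}\min\{1,\dist(\lambda,-S(\Theta))\}.
\end{equation}
Moreover, for each $\lambda\in\C$ there are $g_\lambda\in L^2(\Theta)$ and a solution $e_\lambda$ of $\Delta e_\lambda=\lambda e_\lambda$ in $\R^d$ such that
\begin{gather}
\pair{e_\lambda}{g_\lambda}=1,\qquad\norm{g_\lambda}_H+\norm{e_\lambda}_H\leq Ce^{C\Lambda^{1/2}},\label{g-e}\\
\pair y{1_\Theta}=P(\lambda)\pair y{g_\lambda}\qquad\hbox{for all }y\in H^2(\Theta)\hbox{ with }\Delta y=\lambda y.\label{Factor}
\end{gather}
\end{lemma}

We write $P_j$, $g_{j,\lambda}$, $e_{j,\lambda}$ for the objects attached to $\Theta_j$. The second lemma says that the reduced outputs can be prescribed at each complex frequency, at a subexponential cost.

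\begin{lemma}\label{Lem-Frequency}
There is $C$ such that, for all $\lambda\in\C$ and $b\in\C^m$, one can find $(y,u)\in\D(A)\times U$ with
$$
(\lambda+A)y=Bu,\qquad\pair y{g_{j,\lambda}}=b_j\quad(1\leq j\leq m),\qquad\norm y_{\D(A)}+\norm u_U\leq Ce^{C\Lambda^{2/3}}|b|.
$$
\end{lemma}

The third lemma makes this choice holomorphic. It is a vector-valued form of H\"ormander's theorem \cite{Hor67}. We give the proof because we need the exponent to be independent of the weight.

\begin{lemma}\label{Lem-Corona}
Let $E$ be a separable Hilbert space and $\varpi(\lambda)=\tau|\Re\lambda|+L\Lambda^{2/3}$, with $\tau>0$ and $L\geq1$. Let $N:\C\to\mathscr L(E,\C^m)$ be entire with $\norm N\leq Ce^\varpi$. Assume that each $N(\lambda)$ has a right inverse of norm at most $Ce^{\varpi(\lambda)}$. Then there is an entire function $Q:\C\to\mathscr L(\C^m,E)$ with $NQ=I$ and $\norm Q\leq C'e^{8m\varpi}$.
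\end{lemma}

These lemmas are proved in Sections \ref{Sub-Factor}--\ref{Sub-Corona}. We first draw their consequences.

\begin{proof}[Proof of Proposition \ref{Prop-Compact}]
Let $\tau=\delta/(8m+2)$. By \cite{LR,FI}, there is a bounded linear map which assigns to $y_0\in H$ a control in $L^2(0,\tau;U)$ driving it to zero at time $\tau$. Let $X(\lambda)y_0$ and $Y(\lambda)y_0$ be the Laplace transforms over $(0,\tau)$ of the trajectory and of the control. With $E=\D(A)\times U$, the function $(X,Y):\C\to\mathscr L(H,E)$ is entire, and
\begin{equation}\label{Bezout}
(\lambda+A)X(\lambda)-BY(\lambda)=I,\qquad\norm{(X,Y)(\lambda)}\leq C\Lambda e^{\tau|\Re\lambda|}.
\end{equation}
Hence
$$
\Pi(\lambda)(y,u)=(y,u)-(X,Y)(\lambda)\big((\lambda+A)y-Bu\big)
$$
is a projection of $E$ onto $\{(y,u):(\lambda+A)y=Bu\}$. It is entire in $\lambda$, with norm at most $C\Lambda^2e^{\tau|\Re\lambda|}$.

Let $\lambda$ be a point where no $P_j$ vanishes. For $v\in E$, write $\Pi(\lambda)v=(y,u)$. Since $\Delta y=\lambda y$ in $\Theta_j$, we can define
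$$
(N(\lambda)v)_j=\frac{\pair y{w_j}}{P_j(\lambda)}=\pair y{g_{j,\lambda}}.
$$
The first expression is holomorphic in $\lambda$. The second one shows that $\norm N\leq Ce^\varpi$ if $L$ is large. So $N$ extends to an entire function. By Lemma \ref{Lem-Frequency}, for large $L$ the smallest singular value of $N(\lambda)^*$ is at least $ce^{-\varpi(\lambda)}$. By continuity this also holds at the zeros of the $P_j$.

Lemma \ref{Lem-Corona} now provides $Q$. The columns $(\mathsf y_j,\mathsf u_j)$ of $\Pi Q$ are entire $E$-valued functions such that
\begin{equation}\label{Columns}
(\lambda+A)\mathsf y_j=B\mathsf u_j,\qquad\pair{\mathsf y_j}{w_i}=\delta_{ij}P_j,\qquad
\norm{(\mathsf y_j,\mathsf u_j)}_E\leq Ce^{(8m+1)\tau|\Re\lambda|+C\Lambda^{2/3}}.
\end{equation}

Let $\mu\in S(\Theta_j)$. At $\lambda=-\mu$, \eqref{Bezout} gives
$$
\pair{X\hat f}{w_j}=\pair{(A-\mu)X\hat f}{z_{j,\mu}}=\pair{\hat f}{z_{j,\mu}}.
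$$
By \eqref{Compat}, the function $\rho_j=(\hat r_j-\pair{X\hat f}{w_j})/P_j$ is therefore entire. Using \eqref{Gevrey} and \eqref{Lower-P}, and the maximum principle in small discs of fixed radius around the zeros of $P_j$, we get
$$
|\rho_j|\leq C\Lambda^C\exp\big(h_J+\tau|\Re\lambda|-c\Lambda^{3/4}\big).
$$
Set
$$
(\hat y,\hat u)=(X,Y)\hat f+\sum_j\rho_j\,(\mathsf y_j,\mathsf u_j).
$$
Then $(\lambda+A)\hat y=B\hat u+\hat f$ and $\pair{\hat y}{w_j}=\hat r_j$. Since $3/4>2/3$, we have $\norm{(\hat y,\hat u)}_E\leq C_k\Lambda^{-k}e^{h_J+\delta|\Re\lambda|}$ for every $k$. By the Paley--Wiener theorem, $(\hat y,\hat u)$ is the Laplace transform of a smooth function supported in $J+[-\delta,\delta]$, which is the required solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-Null}]
Let $y_0\in\Nul$, and let $(y,u)$ be given by Proposition \ref{Prop-Keep}. By \eqref{Modes}, $\pair{y(t)}{z_{j,\mu}}=0$ for all $t$, $j$ and $\mu$. Let $\chi$ be equal to $1$ for $t\leq T/3$ and to $0$ for $t\geq2T/3$, with $\chi'$ a Gevrey test function. Since $y$ is analytic for $t>0$, $f=\chi'y$ is a Gevrey test function, and \eqref{Compat} holds with $r=0$.

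Let $(y^\flat,u^\flat)$ be the real part of the solution given by Proposition \ref{Prop-Compact} with $\delta=T/4$. Then $\chi y-y^\flat$ solves \eqref{Heat} with the admissible control $\chi u-Bu^\flat$. It satisfies \eqref{Constraint}, equals $y_0$ at time $0$, and vanishes at time $T$.

It follows that the states reachable from $y_0$ under the constraint are those reachable from $0$. They form a subspace of $\Nul$, by Lemma \ref{Lem-Laws}. To prove density, take $y_1\in\Nul$, and let $\tilde y$ be the trajectory given by Proposition \ref{Prop-Keep} for the datum $y_1$. For $t_1\in(0,T)$, subtract from $\tilde y$ a constrained trajectory joining $y_1$ to $0$ in time $t_1$. The difference joins $0$ to $\tilde y(t_1)$ under the constraint, and we can start it at time $T-t_1$. Since $\tilde y(t_1)\to y_1$ as $t_1\to0$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-UC}]
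Let $\nu\in S(\Theta_j)$. By \eqref{Columns}, $e^{-\nu t}\Re\mathsf y_j(-\nu)$ is a constrained trajectory with an admissible control. So $\Re\mathsf y_j(-\nu)\in\V$ by Lemma \ref{Lem-Laws}. For $\mu\in S(\Theta_i)$, testing the equation of $\mathsf y_j$ against $z_{i,\mu}$ gives
$$
\pair{\mathsf y_j(\lambda)}{z_{i,\mu}}=-\delta_{ij}\frac{P_j(\lambda)}{\lambda+\mu}.
$$
At $\lambda=-\nu$ this equals the non-zero real number $-P_j'(-\nu)$ if $(i,\mu)=(j,\nu)$, and it vanishes otherwise. The linear forms in \eqref{Def-N} are thus independent on $\V$. This gives the dimension of $\V/\Nul$ and the equivalence of (a) and (b). The statement on finiteness is part of Lemma \ref{Lem-Factor}.

If $\mu\in S(\Theta_j)$, then $z=e^{\mu t}z_{j,\mu}$ violates \eqref{UC}. Conversely, assume (a). Let $z'-Az=\sum_ja_j(t)w_j$ with $a\in L^2(0,T;\R^m)$, and let $z=0$ in $(0,T)\times\omega$. Apply Proposition \ref{Prop-Compact} with $f=0$, any Gevrey test function $r$ supported in $(0,T)$, and $\delta$ small. Then
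$$
0=\int_0^T\frac d{dt}\pair yz\,dt=\int_0^T\sum_ja_jr_j\,dt .
$$
Such functions $r$ are dense in $L^2$, so $a=0$. Then $z=0$ by the usual unique continuation property of the heat equation.
\end{proof}

\subsection{Proof of Lemma \ref{Lem-Factor}}\label{Sub-Factor}

Set $F(\kappa,\theta)=\int_\Theta e^{\kappa\theta\cdot x}dx$ for $\theta\in\Sph$.
\medskip

\emph{Step 1: a classical division property.} Let $f\in L^2(\Theta)$ and $\lambda=\kappa^2\neq0$. We claim that
\begin{equation}\label{Division}
\pair f{e^{\kappa\theta\cdot x}}=0\ \hbox{ for all }\theta\in\Sph
\quad\Longleftrightarrow\quad f=(\lambda-\Delta)z\ \hbox{ for some }z\in H^2_0(\Theta).
\end{equation}
The right side implies the left one by integration by parts. Conversely, the entire function $\zeta\mapsto\int fe^{\zeta\cdot x}dx$ vanishes on $\kappa\Sph$. This set is a maximal totally real submanifold of the smooth quadric $\{\zeta\cdot\zeta=\lambda\}$, which is connected because $d\geq2$. So the function vanishes on the quadric and is divisible by $\lambda-\zeta\cdot\zeta$. By \cite[Theorem 7.3.2]{HorI}, $f=(\lambda-\Delta)z$ for a compactly supported distribution $z$. By ellipticity, $z\in H^2(\R^d)$ and $z$ is analytic in the connected set $\R^d\setminus\overline\Theta$. It therefore vanishes there, and \eqref{Division} follows.

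In particular, $F(\kappa,\cdot)\equiv0$ if and only if $-\kappa^2\in S(\Theta)$.
\medskip

\emph{Step 2: the ball.} Let $\Theta=B(x_0,R)$. Let $e_\lambda$ be the solution of $\Delta e_\lambda=\lambda e_\lambda$ which is radial about $x_0$ and equals $1$ at $x_0$. It is the mean of $e^{\kappa\theta\cdot(x-x_0)}$ over $\theta$. Set
$$
P(\lambda)=\int_\Theta e_\lambda=(2\pi R/\kappa)^{d/2}I_{d/2}(\kappa R),\qquad
g_\lambda=\overline{e_\lambda}\,1_\Theta\big/\norm{e_\lambda}^2_{L^2(\Theta)}.
$$
If $\Delta y=\lambda y$ in $\Theta$, the radial part of $y$ is $y(x_0)e_\lambda$. This gives \eqref{Factor}. Since $|e_\lambda|\geq1/2$ on $B(x_0,c\Lambda^{-1/2})$, \eqref{g-e} holds.

By Step 1, the zeros of $P$ form the set $-S(\Theta)$. They are the numbers $-(j_k/R)^2$, where the $j_k$ are the positive zeros of the Bessel function $J_{d/2}$. There are infinitely many of them, and they are simple and uniformly separated. The classical asymptotic expansions of $I_{d/2}$ and of its derivative give \eqref{Lower-P}.
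\medskip

\emph{Step 3: high frequencies.} From now on $\Theta$ is not a ball. We claim that there is $C$ such that
\begin{equation}\label{HighFreq}
\max_{\theta\in\Sph}|F(\kappa,\theta)|\geq e^{-C|\kappa|}\qquad\hbox{for }|\kappa|\geq C.
\end{equation}
Otherwise there are $\kappa_k\to\infty$ with $\max_\theta|F(\kappa_k,\theta)|\leq e^{-k|\kappa_k|}$. By symmetry we may assume $\Re\kappa_k\geq0$ and $\Im\kappa_k\geq0$. After extraction, $\Re\kappa_k$ has a limit $\alpha\in[0,\infty]$.

Let $n$ be the outward normal and $\K$ the Gauss curvature of $\partial\Theta$. We have
$$
\kappa F(\kappa,\theta)=\int_{\partial\Theta}e^{\kappa\theta\cdot x}\,\theta\cdot n\,d\sigma .
$$
Call $\theta$ \emph{regular} if $\theta$ and $-\theta$ are regular values of $n$. By Sard's theorem, regular directions form an open set of full measure. Near a regular direction, the function $x\mapsto\theta\cdot x$ has finitely many critical points $x_l(\theta)$ on $\partial\Theta$. They are non-degenerate and depend smoothly on $\theta$. With $h_l=\theta\cdot x_l$ and the gradient taken on the sphere,
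\begin{equation}\label{Sheets}
x_l=h_l\,\theta+\nabla h_l .
\end{equation}

Assume first that $\alpha=\infty$. The support function of $\Theta$ is differentiable almost everywhere. So there is a regular $\theta$ for which the maximum $h$ of $\theta\cdot x$ is attained at a single point. By the Morse lemma, a neighborhood of this point contributes $c\,\kappa^{-(d-1)/2}e^{\kappa h}(1+o(1))$ to $\kappa F$, with $c>0$, as $\kappa\to\infty$ in $\{\Re\kappa\geq0\}$. On the rest of $\partial\Theta$, the amplitude $e^{(\theta\cdot x-h)\Re\kappa}$ and its derivatives decay exponentially in $\Re\kappa$. By stationary phase, the rest contributes
$$
O\big((1+\Im\kappa)^{-(d-1)/2}e^{-c\Re\kappa}|e^{\kappa h}|\big),
$$
which is negligible along $\kappa_k$. This contradicts the choice of $\kappa_k$.

Hence $\alpha<\infty$ and $\beta_k=\Im\kappa_k\to\infty$. The stationary phase formula gives, locally uniformly near each regular direction,
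\begin{equation}\label{SP}
\sum_l\gamma_l\,|\K(x_l)|^{-1/2}e^{(\alpha+i\beta_k)h_l}\longrightarrow0,
\end{equation}
where the $\gamma_l$ are constants of modulus $1$.

By shrinking it finitely many times, we find in any non-empty open subset of $\Sph$ a connected open set $\mathcal D$ of regular directions on which each difference $h_l-h_{l'}$ either is constant or has no critical point. Fix one of the critical points and call it $x_1(\theta)$. Let $\mathcal I$ be the set of indices $l$ for which $\delta_l=h_l-h_1$ is constant on $\mathcal D$. Multiply \eqref{SP} by $e^{-(\alpha+i\beta_k)h_1}$ and take a weak limit on $\mathcal D$ along a subsequence. The terms with $l\notin\mathcal I$ disappear by the Riemann--Lebesgue lemma, and we get
\begin{equation}\label{Relation}
\sum_{l\in\mathcal I}c_l\,|\K(x_l(\theta))|^{-1/2}=0\quad\hbox{on }\mathcal D,\qquad\hbox{with constants }c_l\hbox{ such that }|c_l|=e^{\alpha\delta_l}.
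\end{equation}
In particular $\mathcal I$ has at least two elements. By \eqref{Sheets}, $x_l=x_1+\delta_l\theta$ for $l\in\mathcal I$, so the $\delta_l$ are distinct. The Gauss map is a local diffeomorphism on $\{\K\neq0\}$. Hence the points $x_1(\theta)$ obtained in this way, for all choices of $\mathcal D$ and $x_1$, are dense in $\{\K\neq0\}$. We now distinguish the three cases allowed by (H4).

\begin{itemize}
\item \emph{$d=2$.} Parametrize $\theta$ by its angle and set $\rho=h_1+h_1''$. By \eqref{Sheets}, $|\K(x_l)|^{-1}=|\rho+\delta_l|$ for $l\in\mathcal I$. The functions $t\mapsto|t+\delta_l|^{1/2}$ are linearly independent on every interval avoiding the points $-\delta_l$, since their Wronskian is a non-zero multiple of a Vandermonde determinant. So \eqref{Relation} forces $\rho$ to be constant on $\mathcal D$. By density, the derivative of $\K$ vanishes on $\{\K\neq0\}$. As $\partial\Theta$ is connected, $\K$ is constant and $\Theta$ is a disc.

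\item \emph{$\Theta$ is convex with $\K>0$.} There are exactly two critical points, the maximum $x_+(\theta)$ and the minimum $x_-(\theta)$, and $b=h_+-h_-$ is the width of $\Theta$. It is constant on each $\mathcal D$. Its gradient thus vanishes on a dense set, and $b$ is constant on $\Sph$. By \eqref{Relation} and density, $\K(x_+)^{-1/2}=e^{-\alpha b}\K(x_-)^{-1/2}$ for all $\theta$. Replacing $\theta$ by $-\theta$ exchanges $x_+$ and $x_-$, so $\K(x_+)=\K(x_-)$. Thus $\Theta$ and $-\Theta$ have the same curvature as a function of the normal. By Minkowski's uniqueness theorem \cite[Theorem 8.1.1]{Sch}, they are translates of each other. A centrally symmetric body of constant width is a ball.

\item \emph{There is $x^*$ with $\K(x^*)\neq0$ whose normal line is normal nowhere else.} By the above, there are boundary points $x^k\to x^*$ and $\tilde x^k\neq x^k$ with the same normal line. Any limit point of $(\tilde x^k)$ has the same normal line as $x^*$, so $\tilde x^k\to x^*$. Then $n(\tilde x^k)=n(x^k)$ for large $k$. This is impossible, because $n$ is injective near $x^*$.
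\end{itemize}
Each case leads to a contradiction, and \eqref{HighFreq} is proved. By Step 1, the discrete set $S(\Theta)$ is bounded, hence finite.
\medskip

\emph{Step 4: conclusion.} Let $P(\lambda)=\prod_{\mu\in S(\Theta)}(\lambda+\mu)$, which satisfies \eqref{Lower-P}. We take $g_\lambda=g$ independent of $\lambda$, namely
$$
g=1_\Theta\quad\hbox{if }S(\Theta)=\emptyset,\qquad g=-\sum_{\mu\in S(\Theta)}\frac{z_\mu}{P'(-\mu)}\quad\hbox{otherwise.}
$$
If $\Delta y=\lambda y$ in $\Theta$, then
\begin{equation}\label{Each-mu}
\pair y{1_\Theta}=-(\lambda+\mu)\pair y{z_\mu}\qquad\hbox{for all }\mu\in S(\Theta).
\end{equation}
So \eqref{Factor} follows from the partial fraction expansion of $1/P$. When $P(\lambda)=0$, both sides vanish.

We claim that $G(\kappa)=\max_\theta|\pair{e^{\kappa\theta\cdot x}}g|$ never vanishes. If $P(\kappa^2)\neq0$, this follows from \eqref{Factor} and Step 1. Let $\kappa^2=-\mu$ with $\mu\in S(\Theta)$. By \eqref{Each-mu}, only the term $z_\mu$ of $g$ contributes to $G(\kappa)$. If $G(\kappa)=0$, then \eqref{Division} gives $z_\mu=(-\mu-\Delta)z$ with $z\in H^2_0(\Theta)$. So $z_\mu$ is orthogonal in $L^2(\Theta)$ to the Neumann eigenfunction $\phi=z_\mu+1/\mu$. But $\int_\Theta\phi=0$, so $\int_\Theta z_\mu\phi=\int_\Theta\phi^2>0$. This proves the claim.

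By continuity and \eqref{HighFreq}, $G(\kappa)\geq ce^{-C|\kappa|}$ on $\C$. We obtain \eqref{g-e} by taking for $e_\lambda$ a suitable multiple of a maximizing exponential.\qed

\subsection{Proof of Lemma \ref{Lem-Frequency}}

We first prove the dual estimate: for all $\lambda\in\C$, $a\in\C^m$ and $z\in\D(A)$,
\begin{equation}\label{Dual}
|a|\leq Ce^{C\Lambda^{2/3}}\mathcal E,\qquad\hbox{where }\ \mathcal E=\norm f_H+\norm z_{L^2(\omega_0)},\quad f=(\lambda+A)z-\sum_ja_jg_{j,\lambda}.
\end{equation}

The open set $O=\Omega\setminus\bigcup_j\overline{\Theta_j}$ is smooth, and it is connected because each $\partial\Theta_j$ is connected. We use the global elliptic Carleman estimate of Fursikov and Imanuvilov \cite{FI}. There is $\varphi\in C^\infty(\overline O)$, with $\varphi=1$ on $\partial O$ and $\varphi>1$ in $O$, such that, for all large $s$ and all $v\in H^2\cap H^1_0(O)$,
\begin{equation}\label{Carleman}
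s^3\norm{e^{s\varphi}v}^2_{L^2(O)}+s\norm{e^{s\varphi}\nabla v}^2_{L^2(O)}
\leq C\norm{e^{s\varphi}\Delta v}^2_{L^2(O)}+Cs^3\norm{e^{s\varphi}v}^2_{L^2(\omega_0)}.
\end{equation}
If $s\geq C\Lambda^{2/3}$, we may replace $\Delta$ by $\Delta-\lambda$ in \eqref{Carleman}.

We also use H\"ormander's inequality
\begin{equation}\label{Compact-Supp}
\norm v_{H^1}\leq C\norm{(\lambda-\Delta)v}_{L^2}\qquad\hbox{for }v\in H^2(\Omega)\hbox{ compactly supported in }\Omega,
\end{equation}
with $C$ independent of $\lambda$. To check it, let $\mathcal L=\lambda-\Delta$, so that $[\mathcal L,x_i]=-2\partial_i$ and $\norm{\mathcal L^*v}=\norm{\mathcal Lv}$. With the Hermitian product of $L^2$,
$$
2\norm{\partial_iv}^2=(x_i\mathcal Lv,\partial_iv)+(\partial_i(x_iv),\mathcal L^*v)\leq C\norm{\mathcal Lv}\norm v_{H^1},
$$
and Poincar\'e's inequality gives \eqref{Compact-Supp}.

Choose $\chi_j\in C_c^\infty(\Omega\setminus\overline\omega)$ with disjoint supports and $\chi_j=1$ near $\overline{\Theta_j}$. Set $\chi=\sum_j\chi_j$ and $Z=\norm z_{L^2(\supp\nabla\chi)}+\norm{\nabla z}_{L^2(\supp\nabla\chi)}$. We have
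$$
(\lambda-\Delta)(\chi_jz)=a_jg_{j,\lambda}+\chi_jf-[\Delta,\chi_j]z .
$$
Pairing this equation with $e_{j,\lambda}$ kills the left side and gives a bound on $a_j$, by \eqref{g-e}. Inserting this bound in \eqref{Compact-Supp}, we obtain
\begin{equation}\label{Inner}
|a|+\norm{\chi z}_{H^1}\leq Ce^{C\Lambda^{1/2}}(\mathcal E+Z).
\end{equation}

There is $c>0$ such that $\varphi\geq1+2c$ on $\supp\nabla\chi$. Take a cut-off function $\tilde\chi$ equal to $1$ near $\bigcup_j\overline{\Theta_j}$, supported in the interior of $\{\chi=1\}$, and such that $\varphi\leq1+c$ on $O\cap\supp\tilde\chi$. The function $v=(1-\tilde\chi)z$ satisfies $(\lambda-\Delta)v=(1-\tilde\chi)f+[\Delta,\tilde\chi]z$. So \eqref{Carleman} gives, for $s\geq C\Lambda^{2/3}$,
$$
Z\leq Ce^{Cs}\mathcal E+Ce^{-cs}\norm{\chi z}_{H^1}.
$$
Take $s=C_1\Lambda^{2/3}$ with $C_1$ large. By \eqref{Inner}, the last term is then at most $(\mathcal E+Z)/2$. Hence $Z\leq Ce^{C\Lambda^{2/3}}\mathcal E$, and \eqref{Dual} follows from \eqref{Inner}.

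By \eqref{Dual}, the linear form $(f,z|_{\omega_0})\mapsto-\sum_ja_jb_j$ is well defined on a subspace of $H\times U$, with norm at most $Ce^{C\Lambda^{2/3}}|b|$. So there is $(y,u)\in H\times U$, obeying the same bound, such that
$$
\Big\langle(\lambda+A)z-\sum_ja_jg_{j,\lambda},\,y\Big\rangle-\pair z{Bu}=-\sum_ja_jb_j\qquad\hbox{for all }z\in\D(A),\ a\in\C^m.
$$
Taking $a=0$ gives $y\in\D(A)$ and $(\lambda+A)y=Bu$, hence the bound in $\D(A)$. Taking $z=0$ gives $\pair y{g_{j,\lambda}}=b_j$.\qed

\subsection{Proof of Lemma \ref{Lem-Corona}}\label{Sub-Corona}

The weight $\varpi$ is subharmonic and Lipschitz continuous. By Cauchy's inequalities, $\norm{N'}\leq Ce^\varpi$.

Assume first that $m=1$. The smooth $E$-valued function $p=N^*/\norm N^2$ satisfies
$$
Np=1,\qquad N\bar\partial p=0,\qquad\norm p\leq Ce^\varpi,\qquad\|\bar\partial p\|\leq Ce^{3\varpi}.
$$
We apply \cite[Theorem 4.4.2]{HorSCV} to each coordinate in an orthonormal basis of the Hilbert tensor product $E\otimes E$. This gives a function $G$ such that
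$$
\bar\partial G=p\otimes\bar\partial p-\bar\partial p\otimes p,\qquad\int_\C\norm G^2e^{-10\varpi}\Lambda^{-4}<\infty .
$$
We may replace $G$ by its antisymmetric part. Set $Q=p-(N\otimes I)G$. Then $\bar\partial Q=0$ and $NQ=1-(N\otimes N)G=1$. Moreover $\int\norm Q^2e^{-14\varpi}<\infty$, so $\norm Q\leq Ce^{7\varpi}$ by the mean value inequality.

For general $m$, define a linear form on $E^{\otimes m}$ by
$$
\mathsf n(v_1\otimes\dots\otimes v_m)=\det(Nv_1,\dots,Nv_m).
$$
It is entire and $\norm{\mathsf n}\leq Ce^{m\varpi}$. It takes the value $1$ on the tensor product of the columns of a right inverse of $N$. By the first case, there is an entire function $q$ with $\mathsf nq=1$ and $\norm q\leq Ce^{7m\varpi}$.

For $b\in\C^m$, define $\mathsf c_b:E^{\otimes m}\to E$ by
$$
\mathsf c_b(v_1\otimes\dots\otimes v_m)=\sum_i\det(Nv_1,\dots,Nv_{i-1},b,Nv_{i+1},\dots,Nv_m)\,v_i .
$$
This operator is a finite sum of partial contractions with $m-1$ rows of $N$. It is thus entire, with norm at most $Ce^{(m-1)\varpi}|b|$. By Cramer's rule, $N\mathsf c_b=b\,\mathsf n$. So $Qb=\mathsf c_bq$ has the required properties.\qed

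\section{Examples}\label{Sec-Ex}

\subsection{Example 1. Ellipsoids, balls and other Schiffer domains}

Let $\Omega$ be convex, and let the $\Theta_j$ be ellipsoids satisfying (H1). Then (H2)--(H4) hold. Suppose that $\Theta$ is a translate of $L(B(0,1))$, with $L$ symmetric. Then $F(\kappa,\theta)$ is a non-zero multiple of $P(\kappa^2|L\theta|^2)$, where $P$ is the function attached to the unit ball. Since the zeros of $P$ are isolated, $S(\Theta)$ is empty unless $\Theta$ is a ball.

Therefore, if no $\Theta_j$ is a ball, every datum that can keep the constraint can be driven to zero, in any time. If one of them is a ball, infinitely many further independent conditions appear.

The intermediate situation also occurs. Counterexamples to the Pompeiu--Schiffer conjecture were found in 2026, including convex ones in the plane; see \cite{Guo,Strict} and the references therein. If $\Theta$ is such a planar domain and $m=1$, Theorem \ref{Thm-UC} shows that $\Nul$ has finite, non-zero codimension in $\V$.

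\subsection{Example 2. Fixing the temperature at finitely many points}

Solutions of \eqref{Heat} are smooth in $(0,T)\times(\Omega\setminus\overline\omega)$, so their point values make sense there.

\begin{corollary}
Let $x_1,\dots,x_m$ be distinct points of $\Omega\setminus\overline\omega$ such that $d_j:=\dist(x_j,\omega)<\dist(x_j,\partial\Omega)$. For $T>0$ and $y_0\in H$, the following statements are equivalent.
\begin{itemize}
\item[(i)] Some admissible control gives $y(t,x_j)=0$ for all $t\in(0,T)$ and all $j$.
\item[(ii)] Some admissible control gives, in addition, $y(T)=0$.
\item[(iii)] There is $\varepsilon>0$ such that $\int_{B(x_j,\rho)}y_0=0$ for all $\rho<d_j+\varepsilon$ and all $j$.
\end{itemize}
\end{corollary}

\begin{proof}
Clearly (ii) implies (i). The implication from (i) to (iii) is the balance law of \cite{MS}. The radial part of $y$ about $x_j$ solves the homogeneous heat equation in a ball of radius larger than $d_j$. It is analytic in $x$, and all its iterated Laplacians vanish at $x_j$, so it is zero. It remains to let $t\to0$.

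Assume (iii), with $d_j+\varepsilon<\dist(x_j,\partial\Omega)$. For small $\rho$, the balls $\Theta_j=B(x_j,\rho)$ satisfy (H1)--(H4), with $\ell_j=d_j-\rho$. The functions $z_{j,\mu}$, and the functions $\cos(s\sqrt A)w_j$ for $|s|<\ell_j+\varepsilon$, are radial about $x_j$ and supported in $B(x_j,d_j+\varepsilon)$. Hence $y_0\in\Nul$.

Theorem \ref{Thm-Null} gives a trajectory with $y(T)=0$ which stays orthogonal to $w_j$ and to all the $z_{j,\mu}$. The functions $1$ and $z_{j,\mu}+1/\mu$ are, up to scalar factors, all the radial Neumann eigenfunctions of $\Theta_j$. So the radial part of $y(t)$ vanishes in $\Theta_j$, and $y(t,x_j)=0$.
\end{proof}

\section{Further comments}\label{Sec-Further}

\subsection{Constraints of finite rank}

It is asked in \cite{Erv}, before Proposition 1.5, whether null controllability and the unique continuation property together imply the observability inequality that yields constrained null controllability. The answer is negative, even for one scalar constraint on controls $u\in L^2((0,T)\times\omega)$.

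Take $x_0\in\Omega\setminus\overline\omega$, and let $g$ be the restriction of $e^{-(T-t)A}\delta_{x_0}$ to $(0,T)\times\omega$. This function is bounded. Suppose that $e^{-(T-t)A}z_T=\alpha g$ in $(0,T)\times\omega$, with $z_T\in H$. The usual unique continuation property gives $z_T=\alpha\delta_{x_0}$, so $\alpha=0$ and $z_T=0$. Thus the property of \cite{Erv} holds for $\mathscr G=\operatorname{Span}\{g\}$ and $\W=\{0\}$. On the other hand,
$$
y(T,x_0)=(e^{-TA}y_0)(x_0)+\iint_{(0,T)\times\omega}ug .
$$
No positive datum can therefore be driven to zero by a control orthogonal to $g$.

\subsection{Controls that reach the boundary of $\omega$}

For arbitrary controls in $L^2((0,T)\times\omega)$, the proof of Lemma \ref{Lem-Laws} shows that the conditions \eqref{Def-V} and \eqref{Def-N} remain necessary with $\varepsilon=0$. They are of course still sufficient with $\varepsilon>0$. For this larger class of controls, we do not decide the threshold case, in which the $j$-th condition holds exactly up to $|s|=\ell_j$.

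\subsection{The geometric hypotheses}

Hypotheses (H2) and (H3) are used only in Section \ref{Sec-Keep}. Without (H2), one expects the same statements with $\ell_j$ replaced by the geodesic distance in $\Omega$. This would require an analogue of Lemma \ref{Lem-Lower} along rays that creep on $\partial\Omega$, which we have not proved. Hypothesis (H4) is used only to obtain \eqref{HighFreq}. We do not know whether \eqref{HighFreq} holds, when $d\geq3$, for every smooth domain with connected boundary other than a ball.

\end{document}
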